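\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\osc}{osc}

\title{Explosion of ground state diffusions in risk-sensitive control:\\
the critical dimension for uniformly elliptic Lipschitz noise}
\author{Claude}
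\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a positive solution of the ergodic risk-sensitive
Hamilton--Jacobi--Bellman (HJB) equation must satisfy the dynamic programming
identity when no upper bound is imposed on the running cost.
The diffusion matrix is bounded, Lipschitz and uniformly elliptic,
the drift has at most linear growth, and the cost is bounded below.
In dimension $d\le4$ the identity holds for every positive solution,
and the ground state diffusion never explodes.
In every dimension $d\ge5$ we construct a smooth near-monotone cost for a
geometrically ergodic diffusion with additive noise, such that the ground state
is unique and its diffusion explodes almost surely.
No positive solution at the optimal value then satisfies the identity.
The drift can be taken bounded, or linear with an inf-compact cost.
We also show that in dimensions three and four the Lipschitz condition
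cannot be replaced by smoothness.
\end{abstract}

\section{Introduction}

Risk-sensitive control over an infinite horizon leads to a nonlinear
eigenvalue problem \cite{FM,Nagai,KS}. For the controlled diffusion
\begin{equation}\label{E-sde}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t
\end{equation}
in $\Rd$, with compact action space $\Act$, generator $\Lg^u$ and running
cost $c$, this is the HJB equation
\begin{equation}\label{E-HJB}
\min_{u\in\Act}\,\bigl[\Lg^uV(x)+c(x,u)V(x)\bigr]=\lambda V(x)\,,\qquad V>0\,.
\end{equation}
It is the infinitesimal form of the dynamic programming identity
\begin{equation}\label{E-DP}
V(x)=\inf_{U\in\Uadm}\,
\Exp^U_x\Bigl[e^{\int_0^T[c(X_t,U_t)-\lambda]\,\D t}\,V(X_T)\Bigr]
\qquad\forall\,(T,x)\in\RR_+\times\Rd\,,
\end{equation}
where $\Uadm$ is the set of admissible controls.
It\^o's formula and Fatou's lemma give only ``$\ge$'' in \eqref{E-DP}.

Arapostathis and Biswas \cite{AB} solve \eqref{E-HJB} for near-monotone costs,
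with no blanket stability hypothesis. They have two existence theorems.
The first, \cite[Proposition~1.1]{AB}, requires bounded coefficients and a
bounded cost, and its part (iii) is the identity \eqref{E-DP} along a
minimizing selector. The second, \cite[Proposition~1.3]{AB}, drops the
boundedness and does not assert the identity.
Their Theorem~1.5 shows that the identity along a selector holds exactly when
the associated \emph{ground state diffusion} does not explode.
They leave undecided whether explosion can occur.

The sufficient conditions in the later work on this problem are of two kinds.
One is a pointwise upper bound on the cost, which gives a bound on
$\nabla\log V$ \cite[Lemma~4.1]{ABBK}. In this way Arapostathis and Borkar
\cite[Theorem~3.1]{ABo} obtain \eqref{E-DP} under hypotheses that include
$|b|\le C(1+|x|^\theta)$ and $|c|\le C(1+|x|^{2\theta})$ with $\theta<1$.
The other is recurrence of the ground state diffusion, which follows from strict
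monotonicity of the principal eigenvalue or from suitable blanket stability
\cite{ABS}, \cite[Theorem~3.3]{ABo}.
General tests for explosion (see \cite{Pinsky}, and \cite{BX} for recent ones)
need information on the drift, which here contains the unknown $\nabla\log V$.

We show that the answer depends on the dimension. Let $\sigma$ be bounded,
Lipschitz and uniformly elliptic, let $b$ have at most linear growth, and let
$c$ be bounded below. If $d\le4$, neither kind of condition is needed.
If $d\ge5$, the identity can fail for the \emph{only} solution of \eqref{E-HJB}
at the optimal value, although every hypothesis of
\cite[Proposition~1.1]{AB} holds except the boundedness of $c$.

For a linear operator, \eqref{E-DP} says that the solution is invariant for the
Feynman--Kac semigroup. Stroock \cite{Stroock} conjectured that an invariant
positive solution exists at the principal eigenvalue, and Pinchover \cite{Pin95}
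gave a counterexample. Non-invariant solutions are also known to arise
from strong killing at infinity; see \cite{Murata} and
\cite[Section~6]{Pin07}. So the absence of an invariant ground state is not new
in itself. What is new, to our knowledge, is that it occurs for $\Delta+q$ on
$\Rd$ with a smooth $q\ge0$, where there is no killing at all,
and that this is possible exactly when $d\ge5$.

The threshold has a simple origin. The Newtonian potential of a line in $\Rd$
is a multiple of $r^{3-d}$, where $r$ is the distance to the line, and its square
fails to be integrable across the line exactly when $d\ge5$.
In these dimensions a superharmonic function $h$ can have a thin ridge
along which the weight $h^2$ conducts arbitrarily well.
One such ridge carries the process to infinity in finite time.
A sequence of further ridges removes all the other positive solutions.

Sections~\ref{S1.1}--\ref{S1.3} give the notation, the model and the results,
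and Section~\ref{S1.4} lists the elliptic theory that we use.
The results on the multiplicative Poisson equation (MPE) are proved in
Section~\ref{S2}, and those on the control problem in Section~\ref{S3}.

\subsection{Notation}\label{S1.1}

We write $B_r(y)$ for the open ball with center $y$ and radius $r$, and
$B_r=B_r(0)$. The exit time of a process from $A$ is $\tau(A)$, and we set
$\tau_r=\tau(B_r)$ and $\tau_\infty=\lim_{r\to\infty}\tau_r$.
A diffusion is \emph{regular} if $\tau_\infty=\infty$ a.s.\ from every
initial point. Repeated upper and lower indices are summed.
The symbol $\asymp$ denotes two-sided bounds up to positive constants,
and $C$ is a constant that may change from line to line.

\subsection{The model}\label{S1.2}

Let $a=\sigma\sigma^{\mathsf T}$ and
$\Lg^u=\frac12a^{ij}\partial_{ij}+b^i(\cdot,u)\partial_i$.
We use the following hypotheses.
\begin{itemize}
\item[(A)] The maps $b\colon\Rd\times\Act\to\Rd$ and
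$c\colon\Rd\times\Act\to[1,\infty)$ are continuous, and locally Lipschitz in $x$
uniformly in $u$. Also $|b(x,u)|\le C_0(1+|x|)$.
\item[(E)] The matrix $\sigma$ is bounded and globally Lipschitz, and
$a\ge C_0^{-1}I$.
\end{itemize}
Admissible controls are the non-anticipative $\Act$-valued processes.
The optimal value is
\[
\Lambda^*=\inf_{x\in\Rd}\,\inf_{U\in\Uadm}\,\limsup_{T\to\infty}\,
\frac1T\log\Exp_x^U\Bigl[e^{\int_0^Tc(X_t,U_t)\,\D t}\Bigr]\,.
\]
The cost is \emph{near-monotone relative to $\lambda$} if
$\liminf_{|x|\to\infty}\min_uc(x,u)>\lambda$, and \emph{inf-compact} if this
limit is infinite. Assumption~1.1 of \cite{AB} consists of (E), the boundedness
of $b$, and the condition $\max_u\langle b(x,u),x\rangle^+=o(|x|)$.

\subsection{Main results}\label{S1.3}

\begin{theorem}\label{T1.1}\leavevmode
\begin{enumerate}
\item[\upshape(a)] Let $d\le4$, and assume {\upshape(A)} and {\upshape(E)}.
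For any $\lambda\in\RR$, every positive solution $V\in C^2(\Rd)$ of
\eqref{E-HJB} satisfies \eqref{E-DP}. The infimum is attained by every
measurable selector from the minimizer in \eqref{E-HJB}.
\item[\upshape(b)] Let $d\ge5$. There is a model with smooth data, a single
action and $\sigma=I$, which satisfies {\upshape(A)} and
\cite[Assumption~1.1]{AB}, and has the following properties.
The cost is near-monotone relative to $\Lambda^*$.
Equation \eqref{E-HJB} with $\lambda=\Lambda^*$ has exactly one positive solution
$V^*$ with $V^*(0)=1$. For every $x\in\Rd$,
\[
\lim_{T\to\infty}\,
\Exp_x\Bigl[e^{\int_0^T[c(X_t)-\Lambda^*]\,\D t}\,V^*(X_T)\Bigr]=0\,.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{S3}. Thus, for models satisfying (E), conclusion
(iii) of \cite[Proposition~1.1]{AB} can be added to
\cite[Proposition~1.3]{AB} if and only if $d\le4$.

\subsubsection{Results on the multiplicative Poisson equation}

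Consider now $\D X_t=b(X_t)\,\D t+\sigma(X_t)\,\D W_t$, with generator $\Lg$.
Here $b$ is measurable with $|b(x)|\le C_0(1+|x|)$, and $\sigma$ is bounded,
locally Lipschitz and uniformly elliptic. For a locally bounded measurable
$f$ let
\[
P^f_tg(x)=\Exp_x\Bigl[e^{\int_0^tf(X_s)\,\D s}g(X_t)\Bigr],\quad
\Lambda_x(f)=\limsup_{t\to\infty}\frac1t\log P^f_t1(x),\quad
\Lambda(f)=\inf_{x}\Lambda_x(f)\,.
\]
The standing hypothesis on the MPE in \cite{AB} is the following.
\begin{itemize}
\item[(H1)] $X$ is recurrent, and $f\ge0$ is near-monotone relative to
$\Lambda(f)$.
\end{itemize}
Let $\Psi\in W^{2,p}_{\rm loc}(\Rd)$, $p>d$, be a positive solution of the MPE
\begin{equation}\label{E-MPE}
\Lg\Psi+f\Psi=\lambda\Psi\quad\text{a.e.\ in }\Rd\,,
\end{equation}
and let $\psi=\log\Psi$. The equation
\begin{equation}\label{E-gs}
\D X^*_t=(b+a\nabla\psi)(X^*_t)\,\D t+\sigma(X^*_t)\,\D W_t
\end{equation}
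has a unique strong solution up to $\tau_\infty$ \cite{GK}. We denote its law
by $\Prob^*_x$ and its generator by $\Lg^*$. When $\lambda=\Lambda(f)$,
we call $\Psi$ a \emph{ground state} and $X^*$ its
\emph{ground state diffusion}. Let
\begin{equation}\label{E-M}
\sM_t=\exp\Bigl(\int_0^t\langle\nabla\psi(X_s),\sigma(X_s)\,\D W_s\rangle
-\frac12\int_0^t\langle\nabla\psi,a\nabla\psi\rangle(X_s)\,\D s\Bigr)\,.
\end{equation}
By the It\^o--Krylov formula \cite{Krylov},
$\Psi(x)\sM_t=e^{\int_0^t[f(X_s)-\lambda]\,\D s}\Psi(X_t)$.
Girsanov's theorem up to $\tau_n$ and monotone convergence then give,
as in \cite[Lemmas~2.4 and 2.5]{AB},
\begin{equation}\label{E-loss}
\Prob^*_x(\tau_\infty>t)=\Exp_x[\sM_t]
=\frac{e^{-\lambda t}P^f_t\Psi(x)}{\Psi(x)}\,.
\end{equation}

\begin{theorem}\label{T1.2}
Let $d\le4$, assume {\upshape(E)}, and suppose that $f\ge-C_0(1+|x|^2)$.
Then for every $\lambda\in\RR$ and every positive solution $\Psi$ of
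\eqref{E-MPE}, the diffusion \eqref{E-gs} is regular, and
$P_t^f\Psi=e^{\lambda t}\Psi$ for all $t\ge0$.
\end{theorem}

The proof is in Section~\ref{S2.1}. The examples rest on the next theorem,
which is proved in Sections~\ref{S2.2} and \ref{S2.3}.

\begin{theorem}\label{T1.3}
For every $d\ge5$ there is a smooth $q\ge0$ on $\Rd$ such that
$\Delta h+qh=0$ has exactly one positive solution $h$, up to a constant factor,
and the diffusion $\D X_t=\nabla\log h(X_t)\,\D t+\D W_t$ explodes almost surely
from every initial point.
\end{theorem}

\begin{theorem}\label{T1.4}
Let $d\ge5$ and $\sigma=I$, and let $b(x)=-x$ or $b(x)=-x/\sqrt{1+|x|^2}$.
There is a smooth $f\ge1$ such that {\upshape(H1)} holds, the ground state is
unique up to a constant factor, and the ground state diffusion explodes almost
surely from every initial point. When $b(x)=-x$, the function $f$ is inf-compact.
\end{theorem}

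The last result shows that Theorem~\ref{T1.2} needs the Lipschitz condition
in dimensions three and four.

\begin{proposition}\label{P1.5}
Let $d\in\{3,4\}$. There are smooth bounded $\sigma$ and $b$, with
$I\le a\le3I$, and a smooth $f$, such that {\upshape(H1)} holds and
some ground state diffusion is not regular.
\end{proposition}

Theorem~\ref{T1.4} and Proposition~\ref{P1.5} are proved in Section~\ref{S2.4}.

\begin{remark}
By \cite[Theorem~1.5]{AB}, recurrence of the ground state diffusion implies
both its regularity and the uniqueness of the ground state.
Theorem~\ref{T1.4} shows that uniqueness does not imply even regularity.
We do not decide whether the global Lipschitz condition in Theorem~\ref{T1.2}
is needed when $d=2$.
\end{remark}

\subsection{Some facts about elliptic equations}\label{S1.4}

Let $h$ be smooth and positive, and let $q=-\Delta h/h$. A function $\Psi$ solves
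$\Delta\Psi+q\Psi=0$ if and only if $u=\Psi/h$ solves
\begin{equation}\label{E-div}
\Div(h^2\nabla u)=0\,.
\end{equation}
If $u>0$, then testing with $\eta^2/u$, for a compactly supported Lipschitz
$\eta$, gives Moser's inequality
\begin{equation}\label{E-log}
\int\eta^2|\nabla\log u|^2h^2\le4\int|\nabla\eta|^2h^2\,.
\end{equation}
If $u>0$ solves \eqref{E-div} in $B_{4r}(y)$, and $\sup h\le K\inf h$ there, then
\begin{equation}\label{E-osc}
\osc_{B_r(y)}\,\log u\le C(d,K)
\Bigl(r^{2-d}\int_{B_{2r}(y)}|\nabla\log u|^2\Bigr)^{1/2}.
\end{equation}
Indeed, normalize $u$ to have mean $1$ on $B_{2r}(y)$. Then $u\asymp1$ there by
Harnack's inequality \cite[Theorem~8.20]{GT}. Now apply the local bound
\cite[Theorem~8.17]{GT} and Poincar\'e's inequality to $u-1$.

Let $\Prob^h_x$ be the law of the diffusion with generator
$\frac12\Delta+\langle\nabla\log h,\nabla\rangle$, so that $\Prob^1_x$ is
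Wiener measure. For a nonnegative functional $F$ of the path up to $\tau_n$,
Girsanov's theorem gives
\begin{equation}\label{E-Gir}
h(x)\,\Exp^h_x[F]=\Exp^1_x\Bigl[e^{\frac12\int_0^{\tau_n}q(X_t)\,\D t}\,
h(X_{\tau_n})\,F\Bigr]\,.
\end{equation}

Finally, let $d\ge3$, let $q_0$ be smooth, and suppose that $\Delta+q_0$ has a
positive supersolution on $\Rd$ which is not a solution. Then $-\Delta-q_0$ has a
minimal positive Green function $G$, with the following standard properties;
see \cite[Chapters~4 and 7]{Pinsky} and \cite[Section~2]{Pin07}.
In this list, ``solution'' refers to $\Delta+q_0$ on $\Rd$.
\begin{itemize}
\item[(G1)] $G$ is symmetric and continuous off the diagonal, and
$G(x,y)\asymp|x-y|^{2-d}$ for $x,y$ in any compact set.
\item[(G2)] (Riesz) If $\Psi\ge0$ is smooth and $\mu=-(\Delta+q_0)\Psi\ge0$,
then $\Psi=\Psi^\circ+G\mu$, where $\Psi^\circ$ is the nonnegative solution
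$\Psi^\circ(x)=\lim_n\Exp^1_x
\bigl[e^{\frac12\int_0^{\tau_n}q_0(X_t)\,\D t}\,\Psi(X_{\tau_n})\bigr]$.
\item[(G3)] (Minimal growth) If $h_0$ is a positive solution and $R>0$, then
$G(x,y)\le Ch_0(y)$ for $|x|\le R$ and $|y|\ge R+1$.
\item[(G4)] (Martin) Let $h_0$ be a positive solution with $h_0(0)=1$ which is
minimal, meaning that every solution between $0$ and $h_0$ is a multiple of
$h_0$. Then $G(\cdot,y_n)/G(0,y_n)\to h_0$ locally uniformly, for some sequence
with $|y_n|\to\infty$.
\end{itemize}

\section{Proofs of the results on the MPE}\label{S2}

\subsection{Regularity in dimensions at most four}\label{S2.1}

In this subsection the hypotheses of Theorem~\ref{T1.2} hold, $\Psi(0)=1$, and
$R\ge4$. Constants do not depend on $R$.
With $\tilde b^j=b^j-\frac12\partial_ia^{ij}$ we have
\begin{equation}\label{E2.1}
\Lg g=\tfrac12\Div(a\nabla g)+\langle\tilde b,\nabla g\rangle\,,\qquad
\Lg^*g=\tfrac12\Psi^{-2}\Div(\Psi^2a\nabla g)+\langle\tilde b,\nabla g\rangle\,.
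\end{equation}
On $B_{4R}$ we have $|\tilde b|\le CR$ and $\Lg\Psi\le CR^2\Psi$.

When $\tilde b=0$, Grigor'yan's volume test \cite[Theorem~9.1]{Grig} gives
regularity provided $\int_{B_R}\Psi^2\le e^{CR^2}$. In dimension four the weak
Harnack inequality does not reach $L^2$. We therefore prove the bound on half of
the spheres only, and show that this suffices.

\begin{lemma}\label{L2.1}
There are a constant $K>0$ and measurable sets $I_R\subset[R,2R]$, with
$|I_R|\ge R/2$, such that $\int_{\{|x|\in I_R\}}\Psi^2\le e^{KR^2}$.
\end{lemma}

\begin{proof}
Let $\rho=1/R$. On balls of radius $4\rho$, the weak Harnack inequality
\cite[Theorem~8.18]{GT} holds with exponent $1$ and a constant independent of
$R$ (add dummy variables if $d\le2$). It gives
\[
\rho^{-d}\int_{B_{2\rho}(y)}\Psi\le C\inf_{B_\rho(y)}\Psi\,,\qquad y\in B_{3R}\,.
\]
In particular $\inf_{B_\rho(y')}\Psi\le C\inf_{B_\rho(y)}\Psi$ if
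$|y-y'|\le\rho$. Any point of $B_{3R}$ is reached from $0$ in at most $3R^2+1$
such steps. Hence $\int_{B_{3R}}\Psi\le e^{CR^2}$.

Let $F=\Psi^{1/3}$. Let $\eta$ be a cutoff that equals $1$ on $B_{2R}$, is
supported in $B_{3R}$, and has $|\nabla\eta|\le1$. Multiplying
$\Lg\Psi\le CR^2\Psi$ by $\eta^2\Psi^{-1/3}$ and integrating, we find
\[
\frac32\int\eta^2\langle a\nabla F,\nabla F\rangle\le
3\int\eta F\langle a\nabla F,\nabla\eta\rangle
-3\int\eta^2F\langle\tilde b,\nabla F\rangle+CR^2\int\eta^2F^2\,.
\]
By Young's inequality,
$\int_{B_{2R}}(|\nabla F|^2+F^2)\le CR^2\int_{B_{3R}}\Psi^{2/3}\le e^{CR^2}$.
By Chebyshev's inequality, $\int_{\partial B_r}(|\nabla F|^2+F^2)\le e^{CR^2}$
for all $r$ in a set $I_R\subset[R,2R]$ of measure at least $R/2$.
The sphere $\partial B_r$ has dimension at most three. So
$W^{1,2}(\partial B_r)$ embeds in $L^6(\partial B_r)$, with a norm at most
polynomial in $r$. Since $F^6=\Psi^2$, integration over $r\in I_R$ completes
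the proof.
\end{proof}

The next proof uses exponential weights, as in \cite{Davies,Grig}.
Our weight varies only across the spheres selected in Lemma~\ref{L2.1}.

\begin{lemma}\label{L2.2}
For each $\gamma\ge0$ there is $\delta>0$ with the following property.
For every $R\ge4$ the problem
\begin{equation}\label{E2.2}
\Lg^*w+\gamma R\,|\nabla w|=\delta^{-1}R^2w\ \text{ in }B_{2R}\,,\qquad
w=1\ \text{ on }\partial B_{2R}\,,
\end{equation}
has a solution $w_R\in W^{2,p}(B_{2R})$ with $0\le w_R\le1$, and
$\lim_{R\to\infty}e^{R^2}\sup_{B_r}w_R=0$ for every $r>0$.
\end{lemma}

\begin{proof}
A solution of \eqref{E2.2} solves a linear equation with bounded measurable
drift. So it takes values in $[0,1]$ and obeys an a priori $W^{2,p}$ bound
\cite[Chapter~9]{GT}, uniformly when $\gamma$ is replaced by a number in
$[0,\gamma]$. Existence for any $\delta>0$ follows from the Leray--Schauder
theorem.

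Let $\phi$ be Lipschitz and vanish on $\partial B_{2R}$. Multiply \eqref{E2.2}
by $w\phi^2\Psi^2$ and integrate by parts, using \eqref{E2.1}. After absorbing the
terms in $\nabla w$ by Young's inequality, we obtain
\begin{equation}\label{E2.3}
\delta^{-1}R^2\int w^2\phi^2\Psi^2\le
K_1\int w^2\bigl(|\nabla\phi|^2+R^2\phi^2\bigr)\Psi^2\,,
\end{equation}
where $K_1$ does not depend on $R$, $\delta$ or $\phi$. Choose
\[
N=K+4\,,\qquad \delta^{-1}=K_1(2N^2+1)+1\,,\qquad
\phi(x)=\exp\bigl(NR\,\bigl|I_R\cap[\,|x|,2R]\bigr|\bigr)-1\,.
\]
Then $|\nabla\phi|^2\le2N^2R^2(\phi^2+\mathbf 1_{\{|x|\in I_R\}})$.
So \eqref{E2.3} and Lemma~\ref{L2.1} give
$\int w^2\phi^2\Psi^2\le2K_1N^2e^{KR^2}$.
Since $\phi\ge\frac12e^{NR^2/2}$ on $B_R$, it follows that
$\int_{B_R}w^2\Psi^2\le Ce^{-4R^2}$.

Fix $r$, and let $R\ge r+1$. On $B_{r+1}$ the function $\Psi$ has a positive lower
bound, and $w$ is a subsolution of a linear equation with drift bounded by
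$C_rR$ and no zeroth order term. The local maximum principle
\cite[Theorem~9.20]{GT} on balls of radius $1/R$ yields
$\sup_{B_r}w\le C_r'R^{d/2}e^{-2R^2}$.
\end{proof}

\begin{lemma}\label{L2.3}
Let $X$ be a continuous adapted process with $X_0=x$ and
$\D X_t=\beta_t\,\D t+\sigma(X_t)\,\D W_t$, where $|\beta_t|\le C(1+|X_t|)$.
Then the process $\sM$ in \eqref{E-M} satisfies $\Exp[\sM_T]=1$ for all $T\ge0$.
\end{lemma}

\begin{proof}
Choose $\gamma$, independent of $R$, so that $|\beta_t-b(X_t)|\le\gamma R$
whenever $|X_t|\le2R$. Let $\delta$ and $w_R$ be as in Lemma~\ref{L2.2}.
By the It\^o--Krylov formula, $e^{-R^2t/\delta}\sM_tw_R(X_t)$, stopped at
$\tau_{2R}$, is a nonnegative supermartingale.
Since $\sM_{t\wedge\tau_r}$ is a martingale,
\[
e_r(T):=\Exp[\sM_{\tau_r};\,\tau_r\le T]=1-\Exp[\sM_T;\,\tau_r>T]
\xrightarrow[r\to\infty]{}1-\Exp[\sM_T]\,.
\]
Let $|x|<r<R$, and split $\{\tau_{2R}\le T+\delta\}$ according to whether
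$\tau_r\le T$ or $\tau_r>T$. In the first case we apply optional sampling to the
martingale. In the second we apply it to the supermartingale, from time $T$.
This gives
\[
e_{2R}(T+\delta)\le e_r(T)+e^{R^2}\sup_{B_r}w_R\,.
\]
Letting $R\to\infty$ and then $r\to\infty$, we get
$\Exp[\sM_{T+\delta}]\ge\Exp[\sM_T]$ for all $T\ge0$.
As $\sM$ is a supermartingale with $\sM_0=1$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1.2}]
Apply Lemma~\ref{L2.3} with $\beta_t=b(X_t)$, and use \eqref{E-loss}.
\end{proof}

\subsection{An explosive ridge}\label{S2.2}

Here and in Section~\ref{S2.3}, $d\ge5$ and $m=d-3\ge2$.
Write $x=(s,z)\in\RR\times\RR^{d-1}$ and $r=|z|$. Let
\[
\ell(s)=\exp(e^s)\,,\qquad\eps(s)=\eps_0e^{-\ell(s)}\,,\qquad
\rho=r/\eps(s)\,,\qquad\cT=\{\rho\le1\}\,,
\]
where $\eps_0\in(0,\frac12)$ is so small that
\begin{equation}\label{E2.4}
\eps^2\bigl(\ell''+m\,\ell'^2\bigr)\le1\quad\text{on }\RR\,.
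\end{equation}
Fix a smooth nonincreasing $\chi$ on $\RR$, equal to $1$ on $(-\infty,\frac12]$
and to $0$ on $[1,\infty)$. Define
\[
\omega(\rho)=c_0e^{-\rho^2}\chi(\rho)\,,\qquad
H(\rho)=\int_0^1\xi^{m-1}\omega(\rho\xi)\,\D\xi\,,\qquad
\tilde h(s,z)=\eps(s)^{-m}H(\rho)\,,
\]
with $c_0$ chosen so that $H(1)=1$. The function $H$ is positive and
nonincreasing, $H(\rho)=\rho^{-m}$ for $\rho\ge1$, and $\rho H'+mH=\omega$.
So $\tilde h$ is smooth and positive on $\Rd$, and equals $r^{-m}$ outside $\cT$.
Differentiation gives $\partial_s\tilde h=\ell'\eps^{-m}\omega$ and
\begin{equation}\label{E2.5}
\Delta_z\tilde h=\eps^{-m-2}\,\frac{\omega'}{\rho}\,,\qquad
\partial_s^2\tilde h=\eps^{-m}\bigl[(\ell''+m\ell'^2)\,\omega
+\ell'^2\rho\,\omega'\bigr]\,.
\end{equation}
Since $\omega'\le-2\rho\omega$, \eqref{E2.4} gives
$\Delta\tilde h\le-\eps^{-m-2}\omega$. Hence $\tilde q=-\Delta\tilde h/\tilde h$
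is smooth, nonnegative, supported in $\cT$, and positive on the axis $\{z=0\}$.

Let $\theta=\omega/H$. Then $0\le\theta\le m$, $\theta$ vanishes outside $\cT$,
and $\theta$ has a positive lower bound on $\{\rho\le\frac12\}$.
We have $\partial_s\log\tilde h=\ell'\theta$ and
$r\,\partial_r\log\tilde h=\theta-m$.
So on functions of $(s,r)$ the generator of $\Prob^{\tilde h}$ is
\begin{equation}\label{E2.6}
\tilde\Lg=\tfrac12\partial_s^2+\ell'\theta\,\partial_s+\tfrac12\partial_r^2
+\Bigl(\theta-\frac{m-1}2\Bigr)\frac1r\,\partial_r\,.
\end{equation}

We next construct a Lyapunov function. Let $J$ be smooth on $[0,\infty)$,
constant near $0$, nonnegative on $[0,\frac12]$, and equal to $\log(1/\rho)$
for $\rho\ge\frac12$. On $\{r\le\frac12\}$ put
\[
\phi=r^2\bigl[\log(1/\eps(s))+J(\rho)\bigr]\ge0\,.
\]
Where $\rho\ge\frac12$ we have $\phi=r^2\log(1/r)$ and $\partial_r\phi\ge0$.
As $m\ge2$, it follows that there
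\[
\tilde\Lg\phi\le\tfrac12\bigl(\partial_r^2\phi-r^{-1}\partial_r\phi\bigr)
+\theta\,r^{-1}\partial_r\phi\le-1+2\theta\log(2/\eps)\le-1+C\theta\ell\,.
\]
Where $\rho\le\frac12$ we have
\[
|\partial_r^2\phi|+r^{-1}|\partial_r\phi|\le C\ell\,,\qquad
|\partial_s\phi|\le C\eps^2\ell'\,,\qquad
|\partial_s^2\phi|\le C\eps^2(\ell''+\ell'^2)\,,
\]
so that $\tilde\Lg\phi\le C\ell$ by \eqref{E2.4}. Since $\ell\ge1$ and $\theta$ is
bounded below in this second region, there is $A\ge1$ such that
$\tilde\Lg\phi\le-1+A\theta\ell$ on all of $\{r\le\frac12\}$.
Also $\tilde\Lg e^{-s}=\frac12e^{-s}-\theta\ell$, because $\ell'=e^s\ell$. Set
\[
\Phi=6\bigl(\phi+Ae^{-s}\bigr)\,,\qquad
D_\alpha=\bigl\{r<\tfrac12\,,\ \Phi<\alpha\bigr\}\,,\quad0<\alpha\le1\,.
\]
Then $D_1\subset\{s>1\}$, and $\tilde\Lg\Phi\le-6+3Ae^{-s}\le-1$ in $D_1$.
On $\{r=\frac12\}$ we have $\Phi>\frac32\log2>1$, so $\Phi=\alpha$ on
$\partial D_\alpha$. Finally, $(s,0)\in D_\alpha$ for all large $s$.

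\begin{lemma}\label{L2.4}
Let $\Omega_\alpha=\{\tau_\infty<\infty,\ X_t\in D_\alpha\text{ for all }
t<\tau_\infty\}$. Then $\Prob^{\tilde h}_x(\Omega_\alpha)\ge1-\Phi(x)/\alpha>0$
for $x\in D_\alpha$. Almost surely on $\Omega_1$, the first coordinate $S_t$ of
$X_t$ tends to $\infty$ as $t\uparrow\tau_\infty$, and $X_t\in\cT$ along a
sequence of times increasing to $\tau_\infty$.
\end{lemma}

\begin{proof}
With $T_n=n\wedge\tau_n\wedge\tau(D_\alpha)$, Dynkin's formula gives
$\Exp^{\tilde h}_x[\Phi(X_{T_n})+T_n]\le\Phi(x)$. Hence
$\tau_\infty\wedge\tau(D_\alpha)<\infty$ a.s., and
$\Prob^{\tilde h}_x(\tau(D_\alpha)<\tau_\infty)\le\Phi(x)/\alpha$.
This proves the first claim.

On $\Omega_1$ the process $S_t=S_0+W^1_t+\int_0^t(\ell'\theta)(X_{t'})\,\D t'$
is unbounded on the finite interval $[0,\tau_\infty)$.
So the integral increases to $\infty$. Its integrand vanishes outside $\cT$,
and both remaining claims follow.
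\end{proof}

\begin{lemma}\label{L2.5}
Every positive solution $v$ of $\Div(\tilde h^2\nabla v)=0$ in $\{s>0\}$ has a
finite limit as $s\to\infty$ within $\cT$.
\end{lemma}

\begin{proof}
Let $\cT_\xi=\cT\cap\{s=\xi\}$. We first show that
\begin{equation}\label{E2.7}
\osc_{\cT_\xi}\,\log v\to0\quad\text{as }\xi\to\infty\,.
\end{equation}
The function $v_\xi(x)=v((\xi,0)+\eps(\xi)x)$ solves \eqref{E-div} with $h$
replaced by $\eps(\xi)^m\tilde h((\xi,0)+\eps(\xi)x)$. Since $\eps'(s)\to0$ as
$s\to\infty$, these functions converge to $H(|z|)$ locally uniformly.
By \eqref{E-log}, for every $N\ge2$,
\[
\limsup_{\xi\to\infty}\int_{B_2}|\nabla\log v_\xi|^2
\le\frac C{N^2}\int_{B_{2N}}H(|z|)^2
\le\frac CN\int_0^{2N}H(\rho)^2\rho^{m+1}\,\D\rho\le\frac{C\log N}{N}\,.
\]
So the limit is zero, and \eqref{E2.7} follows from \eqref{E-osc}.

Let $\bar v$ be the average of $v$ over the rotations of $z$. It solves the same
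equation, satisfies \eqref{E2.7}, and agrees with $v$ on the axis.
Under $\Prob^{\tilde h}_x$ with $x\in D_1$, the process
$\bar v(X_{t\wedge\tau(D_1)})$ is a nonnegative local martingale on
$[0,\tau_\infty)$, and so it has a finite limit a.s.
By Lemma~\ref{L2.4} we can fix one continuous path $X$ in $D_1$, and times
$t_j\uparrow\tau_\infty$, such that $\bar v(X_t)\to L<\infty$ and
$X_{t_j}\in\cT_{\xi_j}$ with $\xi_j\uparrow\infty$.

For $i>j$, consider the curve that runs from $(\xi_j,0)$ to $X_{t_j}$ along a
segment, follows $X$ to $X_{t_i}$, and runs to $(\xi_i,0)$ along a segment.
Let $\Sigma_{ji}$ be the compact set obtained by rotating it about the axis.
By \eqref{E2.7},
\[
\sup_{i>j}\,\sup_{\Sigma_{ji}}\,|\bar v-L|\to0\quad\text{as }j\to\infty\,.
\]
In the closed half-plane $\{(s,r)\colon r\ge0\}$, a curve joining two boundary
points separates from infinity every boundary point between them that it does
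not contain. So, for $\xi_j<\xi<\xi_i$, the point $(\xi,0)$ lies in $\Sigma_{ji}$
or in a bounded component of its complement. Such a component lies in the convex
hull of $\Sigma_{ji}$, a compact subset of $\{s>0\}$. The maximum principle gives
$|v(\xi,0)-L|\le\sup_{\Sigma_{ji}}|\bar v-L|$.
Thus $v(\xi,0)\to L$, and \eqref{E2.7} completes the proof.
\end{proof}

We now remove the left part of the ridge. Let $q_0=\chi(-s)\,\tilde q$,
so that $q_0=\tilde q$ for $s\ge0$ and $q_0=0$ for $s\le-1$.
Then $\tilde h$ is a positive supersolution of $\Delta+q_0$ and is not a solution.
Hence (G1)--(G4) apply. Define $h_0=\tilde h^\circ$ as in (G2).

\begin{lemma}\label{L2.6}
We have $0<h_0\le\tilde h$ on $\Rd$, and $h_0\ge\tilde h/2$ on $D_{1/2}$.
Every nonnegative solution $\Psi$ of $\Delta\Psi+q_0\Psi=0$ on $\Rd$ with
$\inf\Psi=0$ is a multiple of $h_0$. In particular, $h_0$ is minimal.
\end{lemma}

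\begin{proof}
By (G2) and \eqref{E-Gir},
\[
h_0(x)=\tilde h(x)\,\Exp^{\tilde h}_x
\Bigl[e^{-\frac12\int_0^{\tau_\infty}(\tilde q-q_0)(X_t)\,\D t}\Bigr]\,.
\]
The integral vanishes on $\Omega_1$, so $h_0\ge(1-\Phi)\tilde h$ on $D_1$.
Together with the strong maximum principle, this gives the first assertions.
Note that $\inf h_0=0$, since $\tilde h=r^{-m}$ outside $\cT$.

Now let $\Psi>0$ be a solution with $\inf\Psi=0$. Both $\Psi$ and $h_0$ are
superharmonic with infimum zero. By the classical Riesz and Liouville theorems,
they are the Newtonian potentials of $q_0\Psi$ and $q_0h_0$.
So each value of $u=\Psi/h_0$ is an average of its values on $\supp q_0$.
Therefore $u$ has the same supremum and infimum on $\supp q_0$ as on $\Rd$.

By Lemma~\ref{L2.5}, $\Psi/\tilde h$ and $h_0/\tilde h$ have finite limits at
infinity along $\supp q_0\subset\cT\cap\{s\ge-1\}$, and the second limit is at
least $\frac12$. So $u$ has a finite limit there too. If $u$ were not constant,
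its supremum or its infimum would differ from this limit, and would thus be
attained. This contradicts the strong maximum principle for
$\Div(h_0^2\nabla u)=0$.
\end{proof}

\subsection{Removing the other positive solutions}\label{S2.3}

From now on we multiply $\tilde h$ and $h_0$ by the same constant, so that
$h_0(0)=1$. By Lemma~\ref{L2.6}, the solutions that remain to be removed have a
positive infimum. They are much larger than $h_0$ far from the axis.
We join such distant points, by thin ridges, to points at which the Martin
kernel is close to $h_0$. The next lemma says that a sufficiently thin ridge
acts as a perfect conductor.

\begin{lemma}\label{L2.7}
Let $\Gamma$ be a compact segment of positive length, and let $\nu$ be a finite
measure on $\Gamma$ that dominates a positive multiple of the length measure.
Write $d_\Gamma$ for the distance to $\Gamma$, and put
\[
N_\delta(x)=\int(|x-y|+\delta)^{2-d}\,\nu(\D y)\,.
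\]
Let $B$ be a ball containing $\{d_\Gamma\le3\}$, and let $K\ge1$.
Then the following holds for all sufficiently small $\delta>0$.
If $h$ is smooth with $K^{-1}N_\delta\le h\le KN_\delta$ in $B$, and $u>0$
solves \eqref{E-div} in $B$, then $\max u\le2\min u$ on $\{d_\Gamma\le\delta\}$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\delta$, $h$ or $u$.
Let $\varphi=\log u$. We have $N_\delta\ge C^{-1}(d_\Gamma+\delta)^{3-d}$
where $d_\Gamma\le1$, and $N_\delta\le C$ where $d_\Gamma\ge1$.
Apply \eqref{E-log} with a cutoff that equals $1$ on $\{d_\Gamma\le1\}$ and
vanishes on $\{d_\Gamma\ge2\}$. Since $2(d-3)\ge d-1$, we get
\begin{equation}\label{E2.8}
\int_{\{d_\Gamma\le1\}}|\nabla\varphi|^2\,(d_\Gamma+\delta)^{1-d}\le C\,.
\end{equation}
In particular,
\[
t^{2-d}\int_{B_{4t}(y)}|\nabla\varphi|^2\le Ct
\qquad\text{for }y\in\Gamma\text{ and }\delta\le t\le\tfrac14\,.
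\]
The function $N_\delta$ varies by a bounded factor on $B_{4\delta}(y)$.
So \eqref{E-osc} gives $\osc_{B_\delta(y)}\varphi\le C\sqrt\delta$.

Fix a unit vector $e$ orthogonal to $\Gamma$, and let $F_t(y)$ be the mean of
$\varphi$ on $B_t(y+2te)$. By Poincar\'e's inequality on $B_{4t}(y)$, the means
of $\varphi$ on $B_t(y)$, $B_{2t}(y)$ and $B_t(y+2te)$ differ by at most
$C\sqrt t$. Summing over dyadic radii, we obtain for $t=2^i\delta\le\frac14$,
$i\ge0$,
\begin{equation}\label{E2.9}
|\varphi(x)-F_t(y)|\le C\sqrt t\qquad
\text{for }y\in\Gamma\text{ and }|x-y|\le\delta\,.
\end{equation}
The balls $B_t(y+2te)$ lie in the shell $A_t=\{t\le d_\Gamma\le3t\}$,
and no point lies in more than two of the shells $A_{2^i\delta}$.
By \eqref{E2.8}, some $t=2^i\delta\in[\delta,\sqrt\delta]$ satisfies
$t^{1-d}\int_{A_t}|\nabla\varphi|^2\le C/\log(1/\delta)$.
For this $t$, the Cauchy--Schwarz inequality and Fubini's theorem give
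\[
\Bigl(\osc_\Gamma F_t\Bigr)^2
\le C\int_\Gamma\Bigl(t^{-d}\int_{B_t(y+2te)}|\nabla\varphi|^2\Bigr)\D y
\le Ct^{1-d}\int_{A_t}|\nabla\varphi|^2\le\frac C{\log(1/\delta)}\,.
\]
With \eqref{E2.9}, the oscillation of $\varphi$ on $\{d_\Gamma\le\delta\}$
is at most $C\delta^{1/4}+C|\log\delta|^{-1/2}$, which tends to zero.
\end{proof}

\begin{lemma}\label{L2.8}
There are radii $1=R_0<R_1<\cdots$ tending to $\infty$, and smooth functions
$\mu_k\ge0$ with compact support in $B_{R_k}\setminus\bar B_{R_{k-1}}$, $k\ge1$,
such that
\[
g_k=G\mu_k\,,\qquad p_k=g_k(0)\,,\qquad\kappa_k=\int h_0\,\mu_k
\]
have the following properties.
\begin{enumerate}
\item[\upshape(a)] $g_k<2p_kh_0$ on $\bar B_{R_{k-1}}$.
\item[\upshape(b)] $p_k<2^{-k-3}$, $\kappa_k<2^{-k}$, and
$p_k^2/\kappa_k<2^{-k-3}p_j/\kappa_j$ for $1\le j<k$.
\item[\upshape(c)] $p_k\int\mu_k>1$.
\item[\upshape(d)] Let $h_k=h_0+g_1+\dots+g_k$. If $h$ is smooth with
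$h_k\le h\le2h_k$ in $B_{R_k}$, and $u>0$ solves \eqref{E-div} in $B_{R_k}$,
then $\max u\le2\min u$ on $\supp\mu_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the first $k-1$ stages are complete. Conditions (a)--(c) make sense
for a nonzero finite measure with compact support outside $\bar B_{R_{k-1}}$,
and they are strict inequalities. We build such a measure in three steps and
then mollify it.

By Lemma~\ref{L2.6} and (G4), there is $y$ with $|y|>R_{k-1}+1$ such that
$G(\cdot,y)<2G(0,y)h_0$ on $\bar B_{R_{k-1}}$. Place a mass $\alpha>0$ at $y$.
Then (a) holds. The three quantities $p_k$, $\kappa_k$ and $p_k^2/\kappa_k$ are
proportional to $\alpha$, so (b) holds once $\alpha$ is small.

Next fix $M>1/(\alpha G(0,y))$, and a unit vector $e$ orthogonal to the $s$-axis
with $\langle e,y\rangle\ge0$. Add a mass $M$ at $y'=y+ne$.
As $n\to\infty$ we have $h_0(y')\le\tilde h(y')\to0$, and by (G3) also
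$G(\cdot,y')\to0$ uniformly on $\bar B_{R_{k-1}}$.
So for large $n$, (a) and (b) persist, and (c) holds.

The segment $\Gamma=[y,y']$ lies outside $\bar B_{R_{k-1}+1}$.
Add a positive multiple of the length measure on $\Gamma$, so small that
(a)--(c) persist. Call the resulting measure $\nu$, and choose $R_k$ with
$\{d_\Gamma\le3\}\subset B_{R_k}$.

Let $\mu_k$ be the convolution of $\nu$ with a standard mollifier supported in
$\bar B_\delta$, $\delta<1$. By (G1), (a)--(c) hold for small $\delta$.
The mollification of $|x|^{2-d}$ is comparable to $(|x|+\delta)^{2-d}$.
So (G1) also gives $g_k\asymp N_\delta$ on $B_{R_k}$, uniformly in $\delta$.
On this ball $h_{k-1}$ is bounded and $N_\delta$ is bounded below.
Hence $h_k\asymp N_\delta$ uniformly in $\delta$, and Lemma~\ref{L2.7} gives (d)
for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1.3}]
Define
\[
h=h_0+\sum_{k\ge1}g_k\,,\qquad q_1=\frac1h\sum_{k\ge1}\mu_k\,,\qquad q=q_0+q_1\,.
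\]
By (a) and (b), the first series converges locally uniformly, and
$h_k\le h\le2h_k$ on $B_{R_k}$. The second sum is locally finite, and
$(\Delta+q_0)h=-\sum_k\mu_k$. So $h$ and $q\ge0$ are smooth, and $\Delta h+qh=0$.

Let $\Psi$ be any positive solution of $\Delta\Psi+q\Psi=0$. Put $u=\Psi/h$ and
$u_k=\min_{\supp\mu_k}u$. By (d), $u_k\le u\le2u_k$ on $\supp\mu_k$. By (G2),
\begin{equation}\label{E2.10}
\Psi=\Psi^\circ+G(q_1\Psi)=\Psi^\circ+\sum_jG(u\mu_j)\,,
\qquad\text{so that}\qquad 0<\sum_jp_ju_j\le\Psi(0)\,.
\end{equation}
Expand both sides of $\int\Psi\mu_k=\int hu\mu_k$, using the symmetry of $G$.
The finite term $\int g_ku\mu_k$ appears on each side. Cancelling it leaves
\begin{equation}\label{E2.11}
\int\Psi^\circ\mu_k+\sum_{j\ne k}\int g_k\,u\,\mu_j
=\int h_0\,u\,\mu_k+\sum_{j\ne k}\int g_j\,u\,\mu_k\,.
\end{equation}
Let $\kappa_{jk}=\int g_j\mu_k=\kappa_{kj}$. By (a),
\begin{equation}\label{E2.12}
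\kappa_{jk}\le2p_j\kappa_k\quad\text{for }j>k\,.
\end{equation}
With (b), this gives
$\kappa_k+\sum_{j\ne k}\kappa_{jk}\le\frac12+\frac18+\frac18<1$.

\smallskip\noindent\emph{Step 1: $\Psi^\circ$ is a multiple of $h_0$.}
By \eqref{E2.11}, $(\inf\Psi^\circ)\int\mu_k\le2u_k$.
So (c) gives $\inf\Psi^\circ\le2p_ku_k$, which tends to $0$ by \eqref{E2.10}.
Lemma~\ref{L2.6} yields $\Psi^\circ=\alpha h_0$ for some $\alpha\ge0$.

\smallskip\noindent\emph{Step 2: $\Psi^\circ\ne0$.}
If $\Psi^\circ=0$, then \eqref{E2.11} gives
$\kappa_ku_k\le2\sum_{j\ne k}\kappa_{jk}u_j$.
Multiplying by $p_k/\kappa_k$ and summing, we get
\[
\sum_kp_ku_k\le2\sum_jp_ju_j\sum_{k\ne j}\frac{p_k\kappa_{jk}}{\kappa_kp_j}\,.
\]
By \eqref{E2.12}, the last summand is at most $2p_k$ if $k<j$, and at most
$2p_k^2\kappa_j/(\kappa_kp_j)$ if $k>j$. By (b) it is less than $2^{-k-2}$ in
both cases. Thus $\sum p_ku_k\le\frac12\sum p_ku_k$, which contradicts
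\eqref{E2.10}.

\smallskip\noindent\emph{Step 3: uniqueness.}
Let $\mathcal Kg=G(q_1g)$ and $h_*=\sum_{n\ge0}\mathcal K^nh_0$.
Since $h=h_0+\mathcal Kh$, iteration gives $h_*\le h$.
Also $h_*=h_0+\mathcal Kh_*$. So $h_*$ solves $\Delta h_*+qh_*=0$ in the sense
of distributions, and is smooth. Similarly, $\Psi=\alpha h_0+\mathcal K\Psi$ gives
$\Psi\ge\alpha h_*$. The difference $\Psi_1=\Psi-\alpha h_*$ is a nonnegative
solution with $\Psi_1=\mathcal K\Psi_1$, that is, with $\Psi_1^\circ=0$.
By Step~2 it is not positive, so it vanishes by the strong maximum principle.
Hence all positive solutions, including $h$, are multiples of $h_*$.

\smallskip\noindent\emph{Step 4: explosion.}
On $D_{1/2}$ we have $q\ge\tilde q$ and $h\ge\tilde h/2$.
Apply \eqref{E-Gir}, for both $h$ and $\tilde h$, to the event
$\{\tau_n\le t,\ \tau_n<\tau(D_{1/2})\}$. For $x\in D_{1/2}$ and $n>|x|$
this gives
\[
\Prob^h_x(\tau_n\le t)\ge\frac{\tilde h(x)}{2h(x)}\,
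\Prob^{\tilde h}_x\bigl(\Omega_{1/2}\cap\{\tau_\infty\le t\}\bigr)\,.
\]
Let $n\to\infty$ and then $t\to\infty$. By Lemma~\ref{L2.4},
$\pi(x):=\Prob^h_x(\tau_\infty<\infty)$ is positive on $D_{1/2}$.
The strong Markov property gives $\pi(x)=\Exp^h_x[\pi(X_{\tau_n})]$,
so $\pi$ solves \eqref{E-div}. By Step~3 it is a positive constant.
This constant equals $\Prob^h_x(\tau_\infty<\infty\mid\mathcal F_{\tau_n})$,
which converges a.s.\ to the indicator of $\{\tau_\infty<\infty\}$.
Therefore $\pi=1$.
\end{proof}

\subsection{Near-monotone potentials}\label{S2.4}

Let $Q(x)$ denote either $\frac12|x|^2$ or $\sqrt{1+|x|^2}$.

\begin{lemma}\label{L2.9}
Let $a$ be smooth with $I\le a\le3I$, and let $\sigma=a^{1/2}$. Let $h>0$ and
$q\ge0$ be smooth, with $a^{ij}\partial_{ij}h+qh=0$ and $1/h$ of at most
polynomial growth. Put $\lambda=3d$ and
\[
b=-a\nabla Q\,,\qquad
f=\lambda+\tfrac12\langle\nabla Q,a\nabla Q\rangle
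-\tfrac12a^{ij}\partial_{ij}Q+\tfrac12q\,.
\]
Then $f\ge1$, $\Lambda_x(f)=\lambda$ for all $x$, and {\upshape(H1)} holds.
If $Q=\frac12|x|^2$, then $f$ is inf-compact.
The ground states are exactly the functions $e^Qg$, where $g>0$ solves
$a^{ij}\partial_{ij}g+qg=0$. The corresponding diffusion \eqref{E-gs} has drift
$a\nabla\log g$.
\end{lemma}

\begin{proof}
Since $0\le\nabla^2Q\le I$, we have $f\ge3d/2$. A direct computation gives
\begin{equation}\label{E2.13}
e^{-Q}(\Lg+f-\lambda)(e^Qg)=\tfrac12\bigl(a^{ij}\partial_{ij}g+qg\bigr)\,.
\end{equation}
So $\Psi=e^Qh$ solves \eqref{E-MPE}, and $\inf\Psi>0$.
By \eqref{E-loss}, $P^f_t1\le e^{\lambda t}\Psi/\inf\Psi$.
Hence $\Lambda_x(f)\le\lambda$.

Conversely, for $R>|x|$, $\Lambda_x(f)$ is at least the principal Dirichlet
eigenvalue of $\Lg+f$ on $B_R$ \cite[Lemma~2.3\,(i)]{AB}.
By \eqref{E2.13} and $q\ge0$, this eigenvalue is at least $\lambda$ plus that of
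$\frac12a^{ij}\partial_{ij}$, and the latter is at least $-C/R^2$
\cite[Lemma~1.1]{BNV}. Thus $\Lambda_x(f)=\lambda$.

For both choices of $Q$ we have $\liminf_{|x|\to\infty}(f-\lambda)\ge\frac12$,
and $f\to\infty$ when $Q=\frac12|x|^2$. Also $\Lg Q\le-\frac12$ outside a compact
set, so $X$ is recurrent. This proves (H1). The last assertions follow from
\eqref{E2.13} and from $b+a\nabla(Q+\log g)=a\nabla\log g$.
\end{proof}

By \cite[Lemma~2.1]{AB}, the diffusion $X$ in this lemma is in fact
geometrically ergodic.

\begin{proof}[Proof of Theorem~\ref{T1.4}]
Take $q$ and $h$ from Theorem~\ref{T1.3}. As $h$ is positive and superharmonic,
$h\ge C^{-1}(1+|x|)^{2-d}$. Apply Lemma~\ref{L2.9} with $a=I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1.5}]
Define $\tilde h$ on $\RR\times\RR^{d-1}$ by the formulas of Section~\ref{S2.2}
with $m=2$. Let $\Pi$ be the orthogonal projection onto the vectors orthogonal
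to both $(1,0)$ and $(0,z)$, and set
\[
a=I+\frac{5-d}{d-2}\,\bigl(1-\chi(2\rho)\bigr)\,\Pi\,.
\]
This matrix equals $I$ near the axis. So it is smooth, and $I\le a\le3I$.
On functions of $(s,r)$ we have $a\nabla=\nabla$ and
$a^{ij}\partial_{ij}=\partial_s^2+\partial_r^2+n(\rho)\,r^{-1}\partial_r$,
where $1\le n\le3$, and $n=3$ for $\rho\ge\frac12$.

For $\rho\ge\frac12$ this is the five-dimensional Laplacian, so
$a^{ij}\partial_{ij}\tilde h\le0$ there. For $\rho\le\frac12$, \eqref{E2.5} and
$H'\le0$ give
\[
a^{ij}\partial_{ij}\tilde h\le
\eps^{-4}\bigl[H''+\eps^2(\ell''+2\ell'^2)\,\omega\bigr]\,,\qquad
H''(\rho)=c_0\int_0^1\xi^3(4\rho^2\xi^2-2)\,e^{-\rho^2\xi^2}\,\D\xi\,.
\]
Here $H''$ is at most a negative constant. After decreasing $\eps_0$, we
therefore have $q:=-a^{ij}\partial_{ij}\tilde h/\tilde h\ge0$ everywhere.
Also $\tilde h\ge(1+r)^{-2}$. So Lemma~\ref{L2.9} applies with $h=\tilde h$ and
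$Q=\sqrt{1+|x|^2}$.

On functions of $(s,r)$, the generator of the diffusion of the ground state
$e^Q\tilde h$ equals \eqref{E2.6} for $\rho\ge\frac12$. For $\rho\le\frac12$ it
differs from \eqref{E2.6} by a bounded multiple of $r^{-1}\partial_r$.
The estimates for $\phi$ remain valid with a larger $A$, and so does the first
assertion of Lemma~\ref{L2.4}. Hence this diffusion is not regular.
\end{proof}

\section{Proof of the result on the control problem}\label{S3}

\begin{proof}[Proof of Theorem~\ref{T1.1}]
For part (a), let $v$ be a measurable selector from the minimizer in
\eqref{E-HJB}. Then $\Psi=V$ solves \eqref{E-MPE} with drift $b(x,v(x))$ and
potential $c(x,v(x))$, and the hypotheses of Theorem~\ref{T1.2} hold.
Let $U\in\Uadm$, let $X$ solve \eqref{E-sde}, and define $\sM$ by \eqref{E-M}
with $\psi=\log V$. By It\^o's formula and \eqref{E-HJB},
\[
V(x)\,\sM_T=\exp\Bigl(-\int_0^T\frac{\Lg^{U_t}V}{V}(X_t)\,\D t\Bigr)V(X_T)
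\le e^{\int_0^T[c(X_t,U_t)-\lambda]\,\D t}\,V(X_T)\,,
\]
with equality a.s.\ when $U_t=v(X_t)$. Lemma~\ref{L2.3}, with
$\beta_t=b(X_t,U_t)$, gives $\Exp^U_x[\sM_T]=1$.
Taking expectations proves (a).

For part (b), let $\Act$ be a single point, $\sigma=I$,
$b(x)=-x/\sqrt{1+|x|^2}$, and let $c$ be the function $f$ of
Theorem~\ref{T1.4}. The drift is bounded and $\langle b(x),x\rangle\le0$,
so (A) and \cite[Assumption~1.1]{AB} hold. Here $\Lambda^*=\Lambda(f)$, and
\eqref{E-HJB} is the MPE. Near-monotonicity and uniqueness follow from
Theorem~\ref{T1.4}. By \eqref{E-loss}, the expectation in (b) equals
$V^*(x)\,\Prob^*_x(\tau_\infty>T)$, which tends to zero as $T\to\infty$.
\end{proof}

\end{document}
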